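# Keeping the Encoder: An Exponential Gap in Knowledge Transfer for Lipschitz Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained generator is expected to make downstream learning cheaper because it knows the low-dimensional structure of the data. Teacher guided training (TGT) aims to pass this saving to a student that does not use the generator at inference. We determine how much can be passed on in the worst case.

Our setting has latent variables uniform on $[-1,1]^d$, a 2-bi-Lipschitz decoder into $\mathbb R^D$, and a bounded 1-Lipschitz teacher. The target root-mean-square error is $\epsilon\in[2^{-d},1/16]$, and $D\ge Cd\log(d/\epsilon)$. A student that keeps the encoder needs only $d^{O(1/\epsilon^2)}$ labels. We prove that a stand-alone student needs $(c/\epsilon)^d$ calls, even with adaptive access to the encoder, decoder, teacher and their gradients during training. It also needs $(c/\epsilon)^d$ bits, however it is trained. A learner with no generator matches both bounds, up to the value of $c$ and a factor $D$. The same amount of *unlabeled* data suffices to pretrain an encoder, after which each task costs $d^{O(1/\epsilon^2)}$ labels.

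At constant error and polynomial $D$, we also show that the stand-alone cost is polynomial in $d$ exactly when the decoder's distortion is $1+O(1/d)$. Finally, a lower bound of $2^{\Omega(\sqrt d)}$ calls holds at constant error for normalizing flows of constant distortion, where $D=d$.

## 1 Introduction

A large pretrained model can be reused in two ways. One can keep its encoder and fit a small head for each task, which makes inference expensive. Or one can distill it into a compact student [Hinton et al., 2015], which takes many training examples.

Zaheer et al. [2022] proposed TGT to avoid both costs. TGT encodes an example, moves it in the latent space by noise or gradient ascent, decodes it, and has the teacher label the result. Their analysis considers Lipschitz functions and replaces a generalization gap of $O(n^{-1/D})$ by $O(n^{-1/d})$, where $d$ is the latent dimension.

This comparison does not tell us what the generator is worth. Nearest neighbors also adapts to the latent dimension, and it never sees a generator. Such adaptivity has supported the view that knowing the data manifold is of little statistical value [Lafferty and Wasserman, 2007]. Both arguments treat $d$ as a constant. Yet when $d=100$, the quantity $n^{-1/d}$ hardly moves at any feasible $n$. The question that matters is whether a generator removes the exponential dependence on $d$, and whether a student can inherit that benefit.

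In the worst case, it does and a student cannot. We study uniform latent variables, bi-Lipschitz decoders, bounded Lipschitz teachers and squared loss. Our contributions are the following. The first three assume $2^{-d}\le\epsilon\le1/16$ and $D\ge Cd\log(d/\epsilon)$, and their upper bounds on the exponential costs carry a factor $D$.

1. At distortion 2, a stand-alone student costs $(\Theta(1)/\epsilon)^d$. This holds whether we count i.i.d. labeled examples, adaptive first-order calls to the generator and teacher, or bits in the student (Theorem 3.1).
2. Pretraining on $(\Theta(1)/\epsilon)^d$ unlabeled examples reduces the cost of each task to $d^{O(1/\epsilon^2)}$ labels (Theorem 3.3). So knowing a well-conditioned manifold can save exponentially many labels.
3. At $\epsilon=1/16$ and distortion $1+\delta$, with $C/d\le\delta\le1$, the stand-alone cost is $\exp(\Theta(\delta d\log(2/\delta)))$ (Theorem 3.4).
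4. At constant error and distortion, a gap persists for two-layer normalizing flows. If one-way functions exist, it persists against efficient learners for flows of polynomial size (Theorem 3.5).

## 2 Related Work

**Using intrinsic dimension.** Local regression attains the intrinsic rate on an unknown manifold [Bickel and Li, 2007; Kpotufe, 2011]. Arguments that cover the data manifold, including the Rademacher bound used by Zaheer et al., involve $(C\sqrt d/\epsilon)^d$ cells in our setting. Our upper bound removes the factor $d^{d/2}$.

**Using a known distribution.** Lipschitz functions on the cube have low-degree $L^2$ approximations. Hsu et al. [2021] quantify this with the lattice count that we also use. Closest to our question, Bizeul and Klartag [2025] study Lipschitz regression under log-concave measures with subexponential sample sizes. When polynomial approximation has the Gaussian rate, they obtain minimax bounds over a range of parameters both with and without knowledge of the measure. We show that for bi-Lipschitz images of the cube these two problems are exponentially far apart.

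**Using unlabeled data.** Niyogi [2013] separates supervised from semi-supervised learning with manifolds whose conditioning is not uniformly bounded. Singh et al. [2008] use clusters whose separation shrinks with the sample size. In our separation the teacher is Lipschitz in the ambient space and the manifold can be nearly isometric to a cube. We know of no earlier exponential separation under these conditions.

**Using hidden structure.** Kiani et al. [2024] prove computational hardness of learning networks on manifolds of bounded curvature. Our main bounds are information-theoretic and allow adaptive queries. Our flow is built from coupling layers [Dinh et al., 2014]. It stores a signal in many small perturbations, an idea from spread-spectrum watermarking [Cox et al., 1997]. Arora et al. [2017] hide a latent code in image noise to expose a different limitation of encoder-decoder GANs.

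## 3 Limits of Teacher Guided Training

Section 3.1 gives the model and Section 3.2 the main ideas. Sections 3.3 and 3.4 state the results, whose proofs are in Appendix B.

### 3.1 Problem setup

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and $d$ exceeds a universal constant. An *instance of distortion $\kappa$* has two components.

- **Teacher generator.** A decoder $\mathsf{Dec}:[-1,1]^d\to\mathbb R^D$ with $\|\mathsf{Dec}(0)\|\le1$ and
$$\kappa^{-1}\|z-z'\|\le\|\mathsf{Dec}(z)-\mathsf{Dec}(z')\|\le\kappa\|z-z'\|,$$
together with a Lipschitz encoder $\mathsf{Enc}:\mathbb R^D\to\mathbb R^d$ satisfying $\mathsf{Enc}\circ\mathsf{Dec}=\mathrm{id}$.
- **Teacher labeler.** A 1-Lipschitz function $h:\mathbb R^D\to[-1,1]$, such as a normalized logit.

The data are $X=\mathsf{Dec}(Z)$, with $Z$ uniform on the cube. The generator is thus perfect, which is the most favorable case for TGT. A student $f$ has error
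$$\mathrm{err}(f)=\big(\mathbb E(f(X)-h(X))^2\big)^{1/2}.$$
A learner *attains* $\epsilon$ if $\mathbb E\,\mathrm{err}(f)^2\le\epsilon^2$ on every instance. We compare four costs.

- $N_{\rm pass}$ is the least number of i.i.d. pairs $(X,h(X))$ with which a learner attains $\epsilon$.
- $N_{\rm guide}$ is the least number of adaptive *calls* with which a learner attains $\epsilon$. A call at a latent point $z$ returns $\mathsf{Dec}(z)$ and $h(\mathsf{Dec}(z))$. A call at any $x\in\mathbb R^D$ returns $\mathsf{Enc}(x)$ and $h(x)$. Calls also return the first derivatives of the maps involved, wherever these exist. The student makes no calls at inference.
- $N_{\rm bits}$ is the least $\log_2|\mathcal F|$ over classes $\mathcal F$ that contain, for every instance, a student of error at most $\epsilon$. Training is unrestricted.
- $N_{\rm enc}$ is defined like $N_{\rm pass}$, except that $\mathsf{Enc}$ may be used in training and at inference.

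Guided learners include TGT with either isotropic or gradient-based exploration. One call simulates one labeled example, so $N_{\rm guide}\le N_{\rm pass}$.

### 3.2 Proposed approach

The results come from a difference between scalar and vector-valued maps. A scalar 1-Lipschitz function has $\sum_i(\partial_ig)^2\le1$, so it is $\epsilon$-close to a function with frequencies of size $O(1/\epsilon)$. A vector-valued 1-Lipschitz map only has $\sum_i\|\partial_iU\|^2\le d$. Its frequencies can be $\sqrt d$ times larger, and there are exponentially many of those.

For the lower bound, split the latent point as $z=(t,p)$ with $t$ scalar, and consider the twisted ribbon
$$\mathsf{Dec}(t,p)=(p,\;t\,U(p)),$$
where $U$ is a random Lipschitz field of unit vectors. The label is proportional to $t$, so the task is trivial given the encoder. Without it, the student sees $\pm|t|U(p)$ and must know $U(p)$ to find the sign. A scalar task thereby inherits the complexity of a vector-valued map.

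For the upper bound, we cover the set of pairs $(\mathsf{Dec},h\circ\mathsf{Dec})$ in $L^2$ of the latent space. The labelers in this cover form one finite student class that works for every instance.

### 3.3 Value of the generator in training and at inference

**Theorem 3.1.** *Let $\kappa=2$, $2^{-d}\le\epsilon\le1/16$ and $D\ge Cd\log(d/\epsilon)$. Then*
$$(c/\epsilon)^d\le N_{\rm guide}\le N_{\rm pass}\le D\,(C/\epsilon)^d,\qquad (c/\epsilon)^d\le N_{\rm bits}\le D\,(C/\epsilon)^d.$$

In this range, and for $D\le2^d$, the optimal error is therefore of order $n^{-1/d}$ with constants independent of dimension. No exploration scheme improves it by more than a constant factor.

With the encoder, the classical low-degree method applies [Linial et al., 1993; Bizeul and Klartag, 2025]. We record this known argument for comparison.

**Proposition 3.2.** *For all $\kappa,\epsilon,D$, we have $N_{\rm enc}\le\lceil2\epsilon^{-2}(2d+1)^{2\kappa^2/\epsilon^2}\rceil$.*

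An encoder that is good enough can be learned without labels.

**Theorem 3.3.** *Let $\kappa=2$ and $2^{-d}\le\epsilon\le1/16$. From $D(C/\epsilon)^d$ unlabeled examples one can construct a map $\widehat{\mathsf{Enc}}$ with the following property. For each labeler $h$, a student $g\circ\widehat{\mathsf{Enc}}$ with $\mathbb E\,\mathrm{err}^2\le\epsilon^2$ can be learned from $d^{C/\epsilon^2}$ labeled examples.*

*Remark.* When $D\ge Cd\log(d/\epsilon)$, Theorem 3.1 shows that the labeled and unlabeled examples must together number at least $(c/\epsilon)^d$. The exponential cost is unavoidable, but it can be paid once, in unlabeled data. Our lower bound on $N_{\rm guide}$ likewise concerns the total number of calls. Calls to the generator can replace calls to the labeler, but the total stays exponential.

### 3.4 Role of distortion and ambient dimension

The gap survives even for almost isometric decoders.

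**Theorem 3.4.** *Let $\epsilon=1/16$, $D\ge Cd\log d$, and $\kappa=1+\delta$ with $C/d\le\delta\le1$. Then each of $N_{\rm guide}$, $N_{\rm pass}$ and $N_{\rm bits}$ lies between*
$$\exp\big(c\,\delta d\log(2/\delta)\big)\qquad\text{and}\qquad D\exp\big(C\,\delta d\log(2/\delta)\big).$$

The costs are nondecreasing in $\delta$. For polynomial $D$ in this range, they are thus polynomial in $d$ if and only if $\delta=O(1/d)$.

The ribbon uses extra ambient dimensions and has an exponentially long description. Neither feature is needed for a gap.

**Theorem 3.5.** *There are universal constants $\kappa_0,\epsilon_0>0$ for which the following holds. In the instances below, $D=d$, the decoder is a $\kappa_0$-bi-Lipschitz bijection of $\mathbb R^d$ made of two coupling layers, and $h(\mathsf{Dec}(z))=z_1/\kappa_0$ on the cube.*

*(a) For each $1\le n\le2^{c\sqrt d}$, there is a family of such instances, each described by $O(nd^{3/2})$ bits, on which no guided learner attains $\epsilon_0$ with $n$ calls.*

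*(b) If one-way functions exist, there is a family with polynomial description length and evaluation time on which no polynomial-time guided learner attains $\epsilon_0$ for large $d$. Here calls return values to any requested polynomial precision, and the student is a Boolean circuit applied to the rounded input.*

## 4 Conclusion and Future Directions

For Lipschitz teachers on bi-Lipschitz images of a cube, a pretrained encoder gives an exponential saving that cannot in general be transferred to a compact student. These are worst-case results and do not contradict the experiments of Zaheer et al. They show that an explanation of those experiments needs structure beyond Lipschitz continuity and a well-conditioned latent space.

Our covering-based learners are not computationally efficient, and it would be useful to match them with practical ones. It also remains open whether the exponent $\sqrt d$ in Theorem 3.5 can be raised to $d$.

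## Appendix A. Background and notation

We write $\|\cdot\|_2$ for the $L^2$ norm under the uniform law on the cube, and set
$$V_d(k)=\#\{\xi\in\mathbb Z^d:\|\xi\|^2\le k\}.$$

Let $L_\alpha$, $\alpha\in\mathbb N_0^d$, be the orthonormal product Legendre polynomials. Put $\lambda_\alpha=\sum_i\alpha_i(\alpha_i+1)$. At most $V_d(k)$ indices have $\lambda_\alpha\le k$, and $\lambda_\alpha\ge2$ for $\alpha\ne0$.

For a scalar or vector-valued Lipschitz map $F$, let $F_\alpha=\mathbb E[FL_\alpha]$. Integration by parts and Legendre's equation give $\sum_i\mathbb E[(1-Z_i^2)\,\partial_iF\,\partial_iL_\alpha]=\lambda_\alpha F_\alpha$. Bessel's inequality for this bilinear form yields
$$\sum_\alpha\lambda_\alpha\|F_\alpha\|^2\le\sum_i\mathbb E\big[(1-Z_i^2)\|\partial_iF\|^2\big].\tag{1}$$
If $F$ is $\kappa$-Lipschitz, the right side is at most $2d\kappa^2/3$. If $F$ is also scalar, it is at most $\kappa^2$.

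## Appendix B. Deferred proofs from Section 3

### B.1 Upper bounds

**Proof of Proposition 3.2.** The encoder turns each example into $(Z,g(Z))$, where $g=h\circ\mathsf{Dec}$ is $\kappa$-Lipschitz. Estimate each $g_\alpha$ with $\lambda_\alpha\le k$ by its sample mean. Each estimate has variance at most $1/n$, since $|g|\le1$. By (1), the resulting polynomial has expected squared error at most $\kappa^2/k+V_d(k)/n$. Take $k=2\kappa^2/\epsilon^2$ and apply Lemma C.1. ∎

**Lemma B.1.** *Let $\kappa=1+\delta\le2$ and $0<r\le1/2$. There are instances $(\mathsf{Dec}_i,h_i)$, $i\le M$, with*
$$\log M\le CD\log(d/r)\,V_d\big(128(1+\delta d)/r^2\big),$$
*such that every instance satisfies, for some $i$,*
$$\|\mathsf{Dec}-\mathsf{Dec}_i\|_2\le r\qquad\text{and}\qquad\mathrm{err}(h_i)\le\sqrt2\,r.$$

*Proof.* For independent latent points $Z,Z'$, the lower Lipschitz bound gives
$$\sum_{\alpha\ne0}\|\mathsf{Dec}_\alpha\|^2=\tfrac12\mathbb E\|\mathsf{Dec}(Z)-\mathsf{Dec}(Z')\|^2\ge\frac{d}{3\kappa^2}.$$
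Subtracting twice this inequality from (1),
$$\sum_{\alpha\ne0}(\lambda_\alpha-2)\|\mathsf{Dec}_\alpha\|^2\le\frac{2d}3(\kappa^2-\kappa^{-2})\le4\delta d.$$

Associate to each instance the map $F=(\mathsf{Dec},h\circ\mathsf{Dec})$, which has $\|F\|_2\le4\sqrt d$. For $k=128(1+\delta d)/r^2$,
$$\sum_{\lambda_\alpha>k}\|F_\alpha\|^2\le\frac{4\delta d}{k-2}+\frac4k\le\frac{8(1+\delta d)}k=\frac{r^2}{16}.$$
Hence an $r$-separated family of such maps has $r/2$-separated truncations. These lie in a ball of radius $4\sqrt d$ in dimension at most $(D+1)V_d(k)$. Comparing volumes bounds the size of the family by $(1+16\sqrt d/r)^{(D+1)V_d(k)}$.

Take a maximal such family. Every instance then has $\|F-F_i\|_2\le r$ for some $i$. Since $h_i$ is 1-Lipschitz on all of $\mathbb R^D$,
$$\mathrm{err}(h_i)\le\|\mathsf{Dec}-\mathsf{Dec}_i\|_2+\|h_i\circ\mathsf{Dec}_i-h\circ\mathsf{Dec}\|_2\le\sqrt2\,r.\qquad∎$$

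Take $r=\epsilon/4$ and run least squares over $\{h_i\}$. By Lemma C.2,
$$\max(N_{\rm bits},N_{\rm pass})\le CD\epsilon^{-2}\log(d/\epsilon)\,V_d\big(C(1+\delta d)/\epsilon^2\big).\tag{2}$$

### B.2 Proof of Theorem 3.3

**Pretraining.** We use a minimum-distance estimator in the style of Yatracos [1985]. Apply Lemma B.1 with $\delta=1$ and $r=\epsilon/100$. Let $\mu$ and $\mu_i$ be the laws of $\mathsf{Dec}(Z)$ and $\mathsf{Dec}_i(Z)$. Define the pseudometric
$$\Delta(\nu,\nu')=\sup_u\big|\|u\|_{L^2(\nu)}-\|u\|_{L^2(\nu')}\big|,$$
where $u$ ranges over 1-Lipschitz functions $\mathbb R^D\to[-1,1]$. Coupling through $Z$ shows that $\Delta(\mu,\mu_{i^*})\le r$ for some $i^*$.

For each pair $(i,j)$, fix a function $u_{ij}$ that attains $\Delta(\mu_i,\mu_j)$ to within $r$. Draw $Cr^{-2}\log(M/\epsilon)$ unlabeled examples. This is at most $D(C/\epsilon)^d$ by Lemma C.1 and $\epsilon\ge2^{-d}$. By Lemma C.2, with probability at least $1-\epsilon^2/16$, every $u_{ij}$ has empirical norm within $r$ of its $L^2(\mu)$ norm. Assume this event.

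Score each $\mu_l$ by the largest gap between $\|u_{ij}\|_{L^2(\mu_l)}$ and the empirical norm, over all pairs. Let $\hat\imath$ minimize the score. The score of $i^*$ is at most $2r$, and so is that of $\hat\imath$. Thus $\Delta(\mu_{\hat\imath},\mu_{i^*})\le5r$ and $\Delta(\mu_{\hat\imath},\mu)\le6r$.

By Kirszbraun's theorem, $\mathsf{Dec}_{\hat\imath}^{-1}$ has a 2-Lipschitz extension to $\mathbb R^D$. Let $\widehat{\mathsf{Enc}}$ be this extension followed by projection onto the cube.

**Learning a task.** The truncation and volume argument of Lemma B.1 gives an $r$-net $\mathcal G$ in $L^2$, within the set of 2-Lipschitz functions $[-1,1]^d\to[-1,1]$, with
$$\log|\mathcal G|\le V_d(64/r^2)\log(1+4/r).$$
Given $h$, choose $g\in\mathcal G$ within $r$ of $h\circ\mathsf{Dec}_{\hat\imath}$. The function $(g\circ\widehat{\mathsf{Enc}}-h)/5$ is allowed in the definition of $\Delta$, and its $L^2(\mu_{\hat\imath})$ norm is at most $r/5$. Hence $\mathrm{err}(g\circ\widehat{\mathsf{Enc}})\le31r$.

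Least squares over $\mathcal G\circ\widehat{\mathsf{Enc}}$ with $n$ labels therefore has expected squared error at most
$$3(31r)^2+\frac{C\log(2|\mathcal G|)}n+4\cdot\frac{\epsilon^2}{16}.$$
This is at most $\epsilon^2$ for $n=d^{C/\epsilon^2}$. ∎

### B.3 The twisted ribbon

Put $d'=d-1$. Fix $k\ge0$, and let $V=V_{d'}(k)$ and $m=\lceil Cd\log(d(k+2))\rceil$. Define $\phi:\mathbb R^{d'}\to\mathbb R^V$ by
$$\phi_\xi(p)=V^{-1/2}\big(\cos\pi\langle\xi,p\rangle+\sin\pi\langle\xi,p\rangle\big),\qquad \xi\in\mathbb Z^{d'},\ \|\xi\|^2\le k.$$
The frequency set is invariant under sign changes and permutations of coordinates. It follows that, for every unit vector $v$,
$$\|\phi(p)\|=1,\qquad\|\partial_v\phi(p)\|^2\le\pi^2k/d',\qquad\mathbb E_p\,\phi(p)\phi(p)^\top=I/V,\tag{3}$$
where the expectation is over the cube. Let $\Gamma$ be an $m\times V$ standard Gaussian matrix. Set $W=\Gamma\phi$ and $U=W/\|W\|$, with $U=0$ where $W=0$.

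**Lemma B.2.** *With probability at least $0.999$, $W$ never vanishes and $U$ is $\eta$-Lipschitz, where $\eta^2=360k/d'$.*

*Proof.* Let $K=\max(k,1)$. Take a net of the cube of radius $1/(10\pi\sqrt K)$ and a $1/2$-net of the unit sphere. Together they give at most $(C\sqrt{dK})^{d}$ pairs $(p,v)$. By (3), Gaussian concentration and the choice of $m$, with probability at least $0.999$ all these pairs satisfy
$$\tfrac34\sqrt m\le\|W(p)\|\le\tfrac54\sqrt m,\qquad\|\partial_vW(p)\|\le\tfrac54\pi\sqrt{mk/d'}.$$

Both $W$ and $\partial_vW$ are periodic. By Lemma C.3, each changes by at most one tenth of its supremum norm between a point and the nearest net point. Therefore $\sup\|W\|\le\frac{25}{18}\sqrt m$ and $\inf\|W\|\ge\frac12\sqrt m$. Also, for every $p$ and every unit $v$,
$$\|\partial_vW(p)\|\le2\cdot\tfrac{10}9\cdot\tfrac54\,\pi\sqrt{mk/d'}\le3\pi\sqrt{mk/d'}.$$
Finally, $\|\partial_vU\|\le\|\partial_vW\|/\|W\|\le6\pi\sqrt{k/d'}$. ∎

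The cross-section of the ribbon is a planar curve $(a(t),b(t))$, $t\in[-1,1]$, with $a(0)=0$ and $|b|\le\beta$. We use two curves.

- **Segment**, for any $\delta\in(0,1]$. Take $a=0$, $b(t)=t$ and $\beta=1$.
- **Square wave**, for $\delta=1$. Take $\beta=3/(4J)$ with $J$ a positive integer. The curve has speed $3/2$ and alternates between $J$ vertical and $J$ horizontal pieces, each of length $2\beta$. Vertical pieces join the heights $\pm\beta$. Horizontal pieces go to the right.

On the square wave, every chord is at least one third of its arc. Indeed, an arc that contains no whole horizontal piece is monotone in both coordinates. An arc that contains exactly $j\ge1$ whole horizontal pieces meets at most $j+1$ vertical ones. So this curve is 2-bi-Lipschitz.

For both curves, given the vertical piece containing $t$ and the value $|b(t)|$, the sign of $b(t)$ is uniform. Moreover,
$$\mathbb E\big[b(t)^2\,\mathbf 1\{t\text{ is on a vertical piece}\}\big]\ge\beta^2/6.\tag{4}$$

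**Proposition B.3.** *For either curve, take $k=\delta d'/(480\beta^2)$, $\kappa=1+\delta$, $D\ge d+m$ and $\epsilon\le\beta/8$. Then*
$$N_{\rm guide}>\frac V{16md}\qquad\text{and}\qquad N_{\rm bits}\ge\frac V{200}.$$

*Proof.* **The instance.** Let $\Pi_\beta$ be the projection onto the ball of radius $\beta$ in $\mathbb R^m$. Let $\tau:\mathbb R^2\to\mathbb R$ be a 2-Lipschitz extension of the inverse of the curve. Writing $x=(p,a,y)$, define
$$\mathsf{Dec}(t,p)=\big(p,\,a(t),\,b(t)U(p)\big),\qquad h(x)=\tfrac12\langle\Pi_\beta y,U(p)\rangle,$$
$$\mathsf{Enc}(x)=\big(\tau(a,2h(x)),\,p\big).$$
Any further ambient coordinates are set to zero by $\mathsf{Dec}$ and ignored by the other maps.

Work on the event of Lemma B.2, where $\beta^2\eta^2=3\delta/4$. There $h$ is 1-Lipschitz, $h\circ\mathsf{Dec}=b(t)/2$, and $\mathsf{Enc}$ is a 3-Lipschitz left inverse of $\mathsf{Dec}$. Since $U$ has unit norm, the squared distance between two decoded points is
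$$(a-a')^2+(b-b')^2+\|p-p'\|^2+bb'\|U(p)-U(p')\|^2.$$
The last term has absolute value at most $\frac34\delta\|p-p'\|^2$. As $(1+\delta)^{-2}\le1-\frac34\delta$ for $\delta\le1$, the instance has distortion $\kappa$.

We may clip students to $[-\beta/2,\beta/2]$, so that $\mathrm{err}^2\le\beta^2$ for every $\Gamma$.

**Calls.** Each of the three maps is a fixed locally Lipschitz function of its input and of $U(p)$. So the answer to a call is determined by the $d$ products $\Gamma\phi(p),\Gamma\partial_1\phi(p),\dots,\Gamma\partial_{d'}\phi(p)$.

Suppose $n\le V/(16md)$. After orthogonalizing and padding, we may assume that the learner sees $\Gamma e_1,\dots,\Gamma e_{nd}$ for adaptively chosen orthonormal vectors $e_j$. Let $P$ be the projection onto their span.

Condition on this transcript, on the learner's randomness, and on the component $p$ of an independent test point. By Lemma C.4,
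$$W(p)\sim\mathcal N\big(\zeta,(1-v)I\big),\qquad\zeta=\Gamma P\phi(p),\quad v=\|P\phi(p)\|^2.$$
By (3) and the same lemma, $\mathbb Ev=nd/V$ and $\mathbb E\|\zeta\|^2=mnd/V$. Let $T$ be the total variation distance between the conditional laws of $W(p)$ and $-W(p)$. Since $T\le\|\zeta\|/\sqrt{1-v}$,
$$\mathbb ET\le\mathbb P(v>\tfrac12)+\sqrt2\,\mathbb E\|\zeta\|\le\tfrac18+\sqrt{\tfrac18}<\tfrac12.$$

Now condition also on the vertical piece and on $|b(t)|$. The label is $\pm|b|/2$ with equal probabilities, and the two corresponding input laws have overlap at least $1-T$. For every prediction $f$,
$$\tfrac12(f-|b|/2)^2+\tfrac12(f+|b|/2)^2\ge b^2/4.$$
So the conditional squared error is at least $(1-T)b^2/4$. As $T$ is independent of $t$, (4) gives $\mathbb E\,\mathrm{err}^2\ge\beta^2/48$.

The failure event of Lemma B.2 contributes at most $\beta^2/1000$ to this expectation. Some valid instance therefore has $\mathbb E\,\mathrm{err}^2>\beta^2/64\ge\epsilon^2$.

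**Bits.** Fix a clipped student $f$ and put
$$\psi_p(w)=\beta^{-2}\,\mathbb E_t\Big(f\big(p,a(t),b(t)w/\|w\|\big)-b(t)/2\Big)^2\in[0,1].$$
Then $\mathrm{err}(f)^2/\beta^2=\mathbb E_p\psi_p(\Gamma\phi(p))$. The preceding argument with $T=0$ gives $\mathbb E_\Gamma\psi_p(\Gamma\phi(p))\ge1/24$ for every $p$. Hence
$$\mathbb E_\Gamma e^{-\psi_p(\Gamma\phi(p))}\le1-\frac{1-1/e}{24}\le e^{-0.026}.$$

Take an integer $Q>2\sqrt k$ and the grid $p_j=o+2j/Q$, $j\in\{0,\dots,Q-1\}^{d'}$, with offset $o\in[-1,-1+2/Q]^{d'}$. Discrete Fourier orthogonality gives $\sum_jVQ^{-d'}\phi(p_j)\phi(p_j)^\top=I$. Apply Lemma C.5 to the projections $\Gamma\mapsto\Gamma\phi(p_j)\phi(p_j)^\top$, with weights $VQ^{-d'}$. Then average over a uniform offset using Jensen's inequality. This yields
$$\mathbb E_\Gamma\exp\big(-V\,\mathrm{err}(f)^2/\beta^2\big)\le e^{-0.026V}.$$

By Markov's inequality, $\mathbb P_\Gamma(\mathrm{err}(f)\le\beta/8)\le e^{-V/100}$. A class that serves every valid instance must satisfy $|\mathcal F|e^{-V/100}\ge0.999$. Since $V\ge1$, this gives $\log|\mathcal F|\ge V/200$. ∎

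### B.4 Proofs of Theorems 3.1 and 3.4

**Theorem 3.1.** Take $\delta=1$. By Lemma C.1, $V_d(Cd/\epsilon^2)\le(C/\epsilon)^d$. Also $\epsilon^{-2}\log(d/\epsilon)\le C^d$, because $\epsilon\ge2^{-d}$. So (2) gives the upper bounds.

For the lower bounds, use the square wave with $J=\lfloor3/(32\epsilon)\rfloor$. Then $8\epsilon\le\beta\le16\epsilon$ and $m\le Cd\log(d/\epsilon)\le Cd^2$. By Lemma C.1,
$$V\ge(k/d')^{d'/2}\ge(351\epsilon)^{-(d-1)}\ge(702\epsilon)^{-d}.$$
Since $16md\le C^d$, Proposition B.3 completes the proof. ∎

**Theorem 3.4.** For $\delta\ge1/d$ we have $\delta d\log(2/\delta)\ge c\log d$. The upper bound then follows from (2) and Lemma C.1.

For the lower bound, use the segment, so that $k=\delta d'/480$ and $m\le Cd\log d$. If $\delta d$ exceeds a large enough constant, then
$$\log V\ge\lfloor k\rfloor\log(2d'/k)\ge c\,\delta d\log(2/\delta)\qquad\text{and}\qquad\log V\ge2\log(200md).$$
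Proposition B.3 shows that all three costs are at least $\sqrt V$. ∎

### B.5 Proof of Theorem 3.5

The first layer of the flow writes a latent coordinate $t$ into the fine structure of many other coordinates, using a secret key. The second layer reads $t$ back and subtracts it.

Let $\ell=\lfloor\sqrt{(d-1)/3}\rfloor\ge64$ and $m=2\ell^2$. Split the latent point as $(t,p,q)\in\mathbb R\times\mathbb R^{\ell\times\ell}\times\mathbb R^m$. Any remaining coordinates pass through unchanged and play no role.

**The key.** Index $[m]$ by pairs $i=(a,b)\in[\ell]\times[2\ell]$, and let $\tau_b=-\frac12+\frac b{2\ell}$. Given functions $s_i:\{0,1\}^\ell\to\{\pm1\}$, define
$$c_i(p)=\big(\mathbf 1\{p_{aj}>\tau_b\}\big)_{j\le\ell},\qquad w_i(p)=\mathrm{clip}_{[0,1]}\Big(10\ell\min_j|p_{aj}-\tau_b|-1\Big),$$
$$u_i(p)=s_i(c_i(p))\,w_i(p).$$
The map $u$ is continuous and piecewise linear, because $w_i$ vanishes near the points where $c_i$ changes.

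Each entry of $p$ is within $1/(5\ell)$ of at most one threshold. Thus, for each $a$, at least $\ell$ of the values $w_{(a,b)}$ equal 1, and $\|u\|\ge\ell$. Also, almost everywhere, each nonzero gradient $\nabla u_i$ is $\pm10\ell$ times a coordinate vector, with different coordinates for different $i$. So $u$ is $10\ell$-Lipschitz.

**The flow.** Let $\omega=2\pi\ell$. For $|\theta|\le1$, put
$$E_\theta(y)=y+\theta\,\frac{1-\cos\omega y}{2\omega}.$$
This bijection of $\mathbb R$ fixes $\pm1$, has derivative in $[\frac12,\frac32]$, and is $(1/\omega)$-Lipschitz in $\theta$. With $\bar t=\mathrm{clip}_{[-1,1]}(t)$, define $\mathsf{Dec}(t,p,q)=(x_0,p,y)$ by the two layers
$$y_i=E_{\bar tu_i(p)}^{-1}(q_i),\qquad x_0=t-S(p,y),\qquad\text{where }S(p,y)=\frac4{\|u(p)\|^2}\sum_iu_i(p)\sin\omega y_i.$$

The vector $\bar t\,u(p)$ is $12\ell$-Lipschitz in $(t,p)$, and $12\ell/\omega\le2$. So the first layer and its inverse are $C$-Lipschitz.

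The function $S$ is $8\pi$-Lipschitz in $y$. It is $57$-Lipschitz in $p$, by the identity
$$\Big\|\frac u{\|u\|^2}-\frac{u'}{\|u'\|^2}\Big\|=\frac{\|u-u'\|}{\|u\|\,\|u'\|}.$$
Hence $\mathsf{Dec}$ is a $\kappa_0$-bi-Lipschitz bijection for a universal $\kappa_0$, and $\mathsf{Dec}(0)=0$. Take $\mathsf{Enc}=\mathsf{Dec}^{-1}$ and $h=\mathrm{clip}_{[-1,1]}(x_0+S)/\kappa_0$.

**Fresh signs.** First let all values of the $s_i$ be independent and uniform. A call at a point with component $p$ is determined by the $m$ signs $s_i(c_i(p))$.

For a test point, each value of $c_i(p)$ has probability at most $(3/4)^\ell$. So, with probability at least $1-nm(3/4)^\ell\ge1/2$, none of its $m$ signs was revealed in training. Condition on the training transcript and on such a $p$. The signs $\sigma_i=s_i(c_i(p))$ are then independent and uniform.

**The output hides $t$.** Given $(t,\sigma)$, the $y_i$ are independent, with densities $\frac12(1+\frac12t\sigma_iw_i\sin\omega y_i)$ on $[-1,1]$. Thus $\mathbb E[\sin\omega y_i\mid t,\sigma]=tu_i/4$. It follows that $S$ has conditional mean $t$ and variance at most $16/\ell^2$. By Chebyshev's inequality,
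$$\mathbb P(|x_0|>8/\ell)\le1/4.\tag{5}$$

The joint density of $(t,y,\sigma)$ is $2^{-m-1}Q_t(\sigma\mid y)$, where
$$Q_t(\sigma\mid y)=\prod_i\tfrac12\big(1+\tfrac12t\sigma_iw_i\sin\omega y_i\big).$$
For fixed $y$ this is a probability distribution on $\sigma$. Its Fisher information in $t$ is at most $m/3\le\ell^2$, so Cauchy–Schwarz gives $\sum_\sigma|\partial_tQ_t|\le\ell$. Integrating, every interval $I\subseteq[-1,1]$ satisfies
$$\sum_\sigma\sup_{t\in I}Q_t(\sigma\mid y)\le1+\ell|I|.\tag{6}$$

Let $\hat t=\kappa_0f(x_0,p,y)$ be the student's estimate of $t$. For each $(y,\sigma)$, change variables from $t$ to $x_0=t-S$, which has unit Jacobian. Once $(x_0,y)$ is fixed, the interval $I=[\hat t-r,\hat t+r]\cap[-1,1]$ does not depend on $\sigma$. Hence (6) gives
$$\mathbb P\big(|\hat t-t|\le r,\ |x_0|\le8/\ell\big)\le\frac12\cdot\frac{16}\ell\,(1+2r\ell)=\frac8\ell+16r.$$
For $r=1/128$ this is at most $1/4$. Combining with (5) and removing the conditioning,
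$$\mathbb P\big(|\hat t-t|>1/128\big)\ge1/4.\tag{7}$$

**Part (a).** Training and testing together evaluate each $s_i$ at no more than $n+1$ points. So (7) is unchanged if the $s_i$ are drawn independently from an $(n+1)$-wise independent family. One output bit of a random polynomial of degree at most $n$ over $\mathbb F_{2^\ell}$ gives such a family. The description length is $m(n+1)\ell=O(nd^{3/2})$.

**Part (b).** One-way functions yield pseudorandom functions [Goldreich et al., 1986; Håstad et al., 1999]. Use one, with key length $d$, for the map $(i,c)\mapsto s_i(c)$.

With oracle access to this map, a polynomial-time distinguisher can run the learner, draw a test point, and accept when its computed value of $|\hat t-t|$ exceeds $1/150$. Polynomial precision suffices. Indeed, all the maps are Lipschitz and $X$ has density at most $\kappa_0^d$, so its rounding is simulated correctly except with negligible probability.

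By (7), the distinguisher accepts a random function with probability at least $1/4-o(1)$. The same must hold for the pseudorandom function. Hence $\mathbb P(|\hat t-t|>1/200)\ge1/5$ for large $d$.

Both parts follow with $\epsilon_0=1/(500\kappa_0)$. ∎

## Appendix C. Toolbox

**Lemma C.1 (Lattice counts).** *For all $k\ge0$, we have $(k/d)^{d/2}\le V_d(k)\le(2d+1)^k$. For $1\le k\le d$,*
$$(2d/k)^{\lfloor k\rfloor}\le V_d(k)\le(3ed/k)^k.$$
*For $k\ge d$, we have $V_d(k)\le(40k/d)^{d/2}$.*

*Proof.* The lower bounds count the lattice points with $\|\xi\|_\infty\le\sqrt{k/d}$, and the points of $\{0,\pm1\}^d$ with $\lfloor k\rfloor$ nonzero entries. Every point counted by $V_d(k)$ is a sum of $\lfloor k\rfloor$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$. Thus $V_d(k)\le\binom{2d+\lfloor k\rfloor}{\lfloor k\rfloor}$, which gives the first two upper bounds. For $k\ge d$, the unit cubes centered at these points lie in a ball of radius $R=\frac32\sqrt k$. Its volume is at most $(2\pi eR^2/d)^{d/2}$. ∎

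The remaining facts are standard.

**Lemma C.2 (Consequences of Bernstein's concentration inequality).** *If $|u|\le1$, the empirical $L^2$ norm of $u$ on $n$ i.i.d. points is within $r$ of its true norm, except with probability $2e^{-cnr^2}$. If $h$ and the members of a finite class $\mathcal F$ take values in $[-1,1]$, the least-squares estimator satisfies*
$$\mathbb E\,\mathrm{err}(\hat f)^2\le3\min_{f\in\mathcal F}\mathrm{err}(f)^2+C\log(2|\mathcal F|)/n.$$

**Lemma C.3 (Bernstein's derivative inequality; see Boas, 1954).** *A scalar or vector-valued trigonometric polynomial $F$ whose frequency vectors have norm at most $\Lambda$ is $(\Lambda\sup\|F\|)$-Lipschitz.*

This follows from the one-dimensional scalar case by restricting to lines and pairing with unit vectors.

**Lemma C.4 (Adaptive Gaussian products).** *Let $\Gamma$ be a standard Gaussian matrix. Let $e_1,\dots,e_q$ be orthonormal, with each $e_j$ determined by $\Gamma e_1,\dots,\Gamma e_{j-1}$ and independent randomness. Then the $\Gamma e_j$ are i.i.d. standard Gaussian vectors. Given them and that randomness, $\Gamma$ acts as a standard Gaussian matrix on the orthogonal complement of the $e_j$.*

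This follows by induction from rotation invariance.

**Lemma C.5 (Geometric Brascamp–Lieb inequality; see Barthe, 1998).** *Let $P_j$ be orthogonal projections and $c_j>0$ weights with $\sum_jc_jP_j=I$. For a standard Gaussian vector $G$ and measurable $F_j\ge0$,*
$$\mathbb E\prod_jF_j(P_jG)^{c_j}\le\prod_j\big(\mathbb EF_j(P_jG)\big)^{c_j}.$$
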